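# A Golden-Ratio Adaptivity Gap for Influence Maximization with Full-Adoption Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much an adaptive seeding policy can gain over a fixed seed set in the independent cascade model with full-adoption feedback. The known lower bound on this adaptivity gap, $e/(e-1)\approx1.582$, coincides with the exact gap for items with independent outcomes. We show that the gap is at least $(3+\sqrt5)/2\approx2.618$, the square of the golden ratio, even on acyclic graphs. This constant is exact for singly connected graphs, in which each node has at most one simple path to any other. For these graphs we determine the entire trade-off between budget and spread. A fixed set of $\lceil tk\rceil$ seeds attains a fraction $s$ of the optimal adaptive spread of $k$ seeds, where $s/(1-s)^2=t$, and no larger fraction can be guaranteed. In particular, a fraction $1-\epsilon$ can require $\Theta(1/\epsilon^2)$ times as many seeds, whereas a factor $\ln(1/\epsilon)$ suffices for independent items.

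## 1 Introduction

Many sequential decision problems allow a learner to observe the effect of one action before choosing the next. Examples include active learning, sensor placement and viral marketing (Golovin and Krause, 2011). Waiting for feedback is costly, so it is important to know what is lost by fixing all actions in advance. The worst-case ratio between the best adaptive and the best non-adaptive value is called the *adaptivity gap*.

When the objective is monotone submodular and the actions have independent outcomes, this ratio is well understood. It equals $e/(e-1)$ under a cardinality constraint (Asadpour and Nazerzadeh, 2016), and it is at most $2$ under arbitrary prefix-closed constraints (Bradac et al., 2019).

Influence maximization (Kempe et al., 2003) with *full-adoption feedback* is a basic problem outside this theory. The policy observes the whole cascade of each seed, and since cascades share edges, the outcomes of different seeds are correlated. Its adaptivity gap was posed as an open problem by Peng and Chen (2019) and Chen et al. (2022). Chen and Peng (2019) proved a lower bound of $e/(e-1)$, and to our knowledge no larger one has been given. This leaves a basic question:

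> *Can the correlations in a cascade make adaptivity worth more than it is for independent items, and how many additional seeds compensate for its absence?*

We answer the first part affirmatively. We answer the second part exactly for singly connected graphs, a class that contains all three families studied by Chen and Peng (2019). Both answers are expressed through the function

$$
s(t)=1-\frac{2}{1+\sqrt{1+4t}},\qquad\text{the unique } s\in(0,1)\text{ with }\ \frac{s}{(1-s)^2}=t. \tag{1}
$$

The key contributions are as follows.

1. **A lower bound for general graphs.** The adaptivity gap is at least $1/s(1)=(3+\sqrt5)/2$. Hence neither the bound $e/(e-1)$ nor the bound $2$ extends to independent cascades.

2. **A matching upper bound for singly connected graphs.** On this class the gap is exactly $(3+\sqrt5)/2$.

3. **The exact bi-criteria trade-off.** On the same class, the fraction of the adaptive optimum guaranteed by $t$ times the budget is exactly $s(t)$, for every $t>0$. A polynomial-time non-adaptive algorithm attains it up to an arbitrarily small error.

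4. **A reduction to a single target.** For general graphs, the trade-off equals the best constant in an inequality about the activation probability of one node.

We do not prove a matching upper bound for general graphs. The reduction identifies the single inequality that such a bound requires.

## 2 Related Work

**Table 1.** Adaptivity gaps for independent cascades with full-adoption feedback on $n$ nodes.

| Graph class | Chen and Peng (2019); D'Angelo et al. (2023) | This paper |
|---|---|---|
| One-directional bipartite | at most $\frac{e}{e-1}$ | |
| Out-arborescences | in $[\frac{e}{e-1},\,2]$ | |
| In-arborescences | in $[\frac{e}{e-1},\,\frac{2e^2}{e^2-1}]$ | |
| Singly connected | in $[\frac{e}{e-1},\,\lceil n^{1/3}\rceil]$ | exactly $\frac{3+\sqrt5}{2}$ |
| All graphs | in $[\frac{e}{e-1},\,\lceil n^{1/3}\rceil]$ | at least $\frac{3+\sqrt5}{2}$ |

### 2.1 Adaptivity Gaps with Independent Outcomes

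Asadpour and Nazerzadeh (2016) compare a policy with a Poisson process whose rates are the policy's selection probabilities. Running that process for time $t$ yields a fraction $1-e^{-t}$ of the adaptive value. We use the same comparison and find a different curve. Gupta et al. (2017) and Bradac et al. (2019) instead follow a random path of the policy's decision tree. The concavity of Poisson rounding for coverage functions was exploited by Dughmi et al. (2011).

### 2.2 Adaptive Influence Maximization

Golovin and Krause (2011) showed that adaptive greedy is a $(1-1/e)$-approximation under full-adoption feedback. Table 1 lists the bounds of Chen and Peng (2019) and D'Angelo et al. (2023) on the gap, which is also the subject of recent work by de Azevedo and Hennebelle (2026). Under myopic feedback, where only the out-edges of a seed are observed, Peng and Chen (2019) placed the gap between $e/(e-1)$ and $4$.

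Chen et al. (2022) obtained an unbounded gap in the more general triggering model. We adopt their device of taking many copies of a graph and adding nodes that seed all copies simultaneously. Our version chooses the new edge probabilities from the gradient of a concave relaxation, which makes the reduction lossless.

### 2.3 Percolation on Trees

Lyons (1992) related percolation probabilities on trees to electrical conductance up to a factor of two, and Marchal (1998) sharpened these bounds. Our upper bound also rests on an electrical comparison. We rearrange the tree along the level sets of a potential, in the style of Pólya and Szegő (1951) and Talenti (1976), and then apply a Hardy-type inequality on the half-line.

## 3 The Bi-Criteria Adaptivity Gap

This section defines the model and the quantities that we compare.

Let $G=(V,E)$ be a finite directed graph. Each edge $e$ is *live* independently with probability $p_e\in(0,1]$. Let $B_u$ be the random set of nodes that have a live path to $u$, including $u$ itself. A node $u$ is *active* if $B_u$ contains a seed. The spread of a seed set $S$ is the monotone submodular function

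$$\sigma(S)=\sum_{u\in V}\Pr(S\cap B_u\neq\emptyset).$$

A *policy* chooses distinct seeds one at a time, possibly at random. After each choice it observes the status of every edge leaving an active node. Let $\mathrm{OPT}_A(k)$ be the largest expected number of active nodes under a policy with at most $k$ seeds, and let $\mathrm{OPT}_N(K)=\max_{|S|\le K}\sigma(S)$.

**Definition 1 (Bi-criteria ratio).** For a class $\mathcal G$ of graphs and $t>0$, let

$$\gamma_{\mathcal G}(t)=\inf\frac{\mathrm{OPT}_N(\lceil tk\rceil)}{\mathrm{OPT}_A(k)},$$

where the infimum is over $G\in\mathcal G$, edge probabilities, and integers $k\ge1$. The adaptivity gap of $\mathcal G$ is $1/\gamma_{\mathcal G}(1)$.

A graph is *singly connected* if, for every ordered pair of nodes, there is at most one simple directed path from the first to the second. Examples are in-arborescences, out-arborescences, one-directional bipartite graphs, and forests whose edges are present in both directions.

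For $y\in\mathbb R_{\ge0}^V$ and $U\subseteq V$, write $y(U)=\sum_{v\in U}y_v$. *Poisson seeding with intensity $y$* seeds each node $v$ independently with probability $1-e^{-y_v}$. It activates $u$ with probability

$$F_u(y)=\mathbb E\big[1-e^{-y(B_u)}\big].$$

This function is smooth and concave, and its partial derivatives lie in $[0,1]$.

For a policy, we write $x_v$ for the probability that $v$ is seeded and $a_u$ for the probability that $u$ is eventually active. Section 4 compares $F_u(tx)$ with $a_u$ for a single target $u$. No budget is imposed on the policy in that comparison.

## 4 Single-Target Guarantees for Different Graphs

### 4.1 The Critical Binary Tree

Consider the complete binary tree of depth $D$ with root $u$. Every edge points toward the root and has probability $1/2$. Level $j$ consists of the $2^j$ nodes at distance $j$ from $u$. Algorithm 1 works from the leaves toward the root and stops at level $m$.

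**Algorithm 1: Level Sweep**

> **Require:** integers $1\le m<D$.
> 1. **for** $j=D,D-1,\dots,m$ and each node $v$ of level $j$ **do**
> 2. &emsp; **if** no node on the path from $v$ to $u$ is active **then** seed $v$ and observe its cascade.

**Theorem 1.** *For all $t,\epsilon>0$ there are $m$ and $D$ such that Level Sweep satisfies $F_u(tx)\le(s(t)+\epsilon)\,a_u$.*

See Appendix A for the proof. The policy only seeds nodes whose path to the root is untouched, whereas the cascades of independent seeds merge.

To see where $s(t)$ comes from, let $h_j$ be the probability that $B_u$ reaches level $j$. Under Poisson seeding, a node of level $j$ with $m\le j\ll D$ is active with probability about $ch_j$. Balancing new seeds against merging gives $c+c^2=t$. Further merging in the last $m$ levels reduces the ratio $F_u(tx)/a_u$ to $c/(1+c)=s(t)$.

### 4.2 Singly Connected Graphs

The critical binary tree is asymptotically the worst case.

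**Theorem 2.** *In a singly connected graph, every policy satisfies $F_u(tx)\ge s(t)\,a_u$ for every node $u$ and every $t>0$.*

See Appendix B for the proof. We highlight its three components.

**Removing the policy.** The simple paths to $u$ form a tree. Let $\theta_v$ be the probability that seed $v$ is the one that activates $u$. We use only two facts about $\theta$. First, $\theta_v$ is at most $x_v$ times the probability of the path from $v$. Second, $\theta(U)\le\Pr(U\cap B_u\ne\emptyset)$ for every set $U$.

**Mapping the tree to a half-line (Lemma 3).** We place the nodes on $[0,\infty)$ so that $B_u$ reaches position $z$ with probability at most $1/z$. The placement also bounds the value of Poisson seeding from below by a one-dimensional energy. It is built by induction on the tree. Adding an edge is handled by Jensen's inequality, and joining branches is handled by aligning their potentials.

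**Solving the one-dimensional problem (Lemma 4).** The second fact about $\theta$ now says that its mass beyond $z$ is at most $1/z$. The energy is smallest for the density $1/z^2$, where it can be computed exactly.

## 5 From Single-Target Guarantees to Adaptivity Gaps

Theorem 1 does not yet give an adaptivity gap, because a non-adaptive solution could seed the root directly. This section shows that single-target ratios nevertheless determine the gap.

### 5.1 Algorithm Description

We use pipage rounding (Ageev and Sviridenko, 2004; Calinescu et al., 2011) in the following form. Let $\sigma$ be monotone submodular, let $K$ be an integer, and let $z\in[0,1]^V$ satisfy $z(V)\le K$. Let $\bar\sigma(z)$ be the expected value of $\sigma$ when each $v$ is included independently with probability $z_v$. Then polynomially many evaluations of $\bar\sigma$ suffice to find $S$ with $|S|\le K$ and $\sigma(S)\ge\bar\sigma(z)$.

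**Algorithm 2: Poisson Rounding**

> **Require:** graph $G$, budget $K$, accuracy $\epsilon$.
> 1. Maximize the concave function $\sum_uF_u(y)$ over $\{y\ge0: y(V)\le K\}$ to additive accuracy $\epsilon$.
> 2. Set $z_v=1-e^{-y_v}$ for every $v$.
> 3. **return** the pipage rounding of $z$.

On a singly connected graph, $F_u$, its gradient and $\bar\sigma$ are computed by recursion on the tree of paths to each target. With projected gradient ascent in step 1, the algorithm runs in time polynomial in the input size and $1/\epsilon$.

### 5.2 Gap Analysis

**Theorem 3.** *Let $\mathcal G$ be the class of all graphs, of acyclic graphs, of singly connected graphs, or of acyclic singly connected graphs. For every $t>0$,*

$$\gamma_{\mathcal G}(t)=\inf\frac{F_u(tx)}{a_u}, \tag{2}$$

*where the infimum is over $G\in\mathcal G$, edge probabilities, nodes $u$, and policies with $a_u>0$. On every $G\in\mathcal G$, Algorithm 2 with $K=\lceil tk\rceil$ returns a set $S$ with $\sigma(S)\ge\gamma_{\mathcal G}(t)\,\mathrm{OPT}_A(k)-\epsilon$.*

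*Proof sketch.* See Appendix C for the full proof. One direction follows by summing over targets and rounding.

For the other, we take many copies of a single-target instance and add controller nodes that act on many copies at once. Seeding inside a copy then has negligible value. A controller applies an intensity to $v$ that is inversely proportional to $\partial_vF_u(tx)$, up to a small perturbation. By concavity, $tx$ is then essentially the best non-adaptive intensity. An adaptive policy can still simulate the original policy in almost every copy. ∎

Combining Theorems 1–3 gives the following results.

**Corollary 1.** *For singly connected graphs, and also for acyclic singly connected graphs, $\gamma_{\mathcal G}(t)=s(t)$ for every $t>0$. Their adaptivity gap is exactly $(3+\sqrt5)/2$.*

**Corollary 2.** *The adaptivity gap of influence maximization in the independent cascade model with full-adoption feedback is at least $(3+\sqrt5)/2$.*

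**Corollary 3.** *Let $0<\epsilon<1$. If $\mathrm{OPT}_N(\lceil tk\rceil)\ge(1-\epsilon)\,\mathrm{OPT}_A(k)$ on all instances, then $t\ge(1-\epsilon)/\epsilon^2$. On singly connected graphs this value of $t$ suffices.*

**Remark 1.** Combining an adaptivity gap with the greedy algorithm ordinarily loses a further factor $1-1/e$. Algorithm 2 avoids this loss, because its relaxation can be optimized directly.

## 6 Conclusions

Correlated feedback raises the adaptivity gap of influence maximization to at least $(3+\sqrt5)/2$. It also changes the budget needed to recover a fraction $1-\epsilon$ of the adaptive spread from logarithmic to at least quadratic in $1/\epsilon$. Both bounds are exact for singly connected graphs.

It remains open whether graphs with several paths between two nodes can have a larger gap. By Theorem 3, they cannot if and only if $F_u(x)\ge\frac{3-\sqrt5}{2}a_u$ holds for every graph, target and policy.

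## A Proof for the Critical Binary Tree

*Proof of Theorem 1.* Let $\Gamma(z)=1-(1-z/2)^2=z-z^2/4$. On $[0,1]$ this function is nondecreasing and $1$-Lipschitz. For $z\in(0,1]$,

$$\frac1{\Gamma(z)}=\frac1z+\frac1{4-z}. \tag{3}$$

The probability $h_j$ that $B_u$ meets level $j$ satisfies $h_0=1$ and $h_{j+1}=\Gamma(h_j)$. By (3), $h_j$ decreases to $0$ and $jh_j\to4$.

**1. Value of the policy.** After level $j$ has been processed, $u$ is active if and only if $B_u$ meets level $j$. Indeed, a live path from any seed chosen so far to $u$ passes through level $j$. Conversely, suppose that $v\in B_u$ lies in level $j$. Then either $v$ was seeded or a node on its path was already active, and in both cases $u$ is active. In particular, $a_u=h_m$.

**2. Seeding probabilities.** When a node of level $j$ is seeded, $u$ is inactive and no edge of the node's path has been observed. The seed therefore activates $u$ with conditional probability exactly $2^{-j}$. Hence the average of $x_v$ over level $j$ equals the probability that $u$ becomes active while that level is processed. By step 1, this average is

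$$\bar x_j=\begin{cases}h_D,&j=D,\\ h_j-h_{j+1}=h_j^2/4,&m\le j<D,\\ 0,&j<m.\end{cases}$$

Let $\bar x$ assign $\bar x_j$ to every node of level $j$. It is the average of $x$ over the automorphisms of the tree. Since $F_u$ is concave and invariant under these automorphisms, $F_u(tx)\le F_u(t\bar x)$.

**3. The seeded levels.** Let $q_j$ be the probability that a given node of level $j$ is active under Poisson seeding with intensity $t\bar x$. Then $q_0=F_u(t\bar x)$ and $q_D\le th_D$. For $j<m$ we have $q_j=\Gamma(q_{j+1})$, and for $m\le j<D$ a union bound gives

$$q_j\le th_j^2/4+\Gamma(q_{j+1}). \tag{4}$$

Fix $c>0$ with $c+c^2>t$. Take $m$ large enough that $ch_m\le1$ and $c+c^2(1-h_m/4)^2\ge t$. We claim that

$$q_j\le ch_j+th_D\qquad(m\le j\le D).$$

This holds for $j=D$. If it holds for $j+1$, then $\Gamma(q_{j+1})\le\Gamma(ch_{j+1})+th_D$. Moreover,

$$\Gamma(ch_{j+1})=ch_j-\frac{h_j^2}{4}\Big[c+c^2\big(1-h_j/4\big)^2\Big]\le ch_j-\frac{th_j^2}{4}.$$

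Substituting into (4) proves the claim for $j$.

**4. The unseeded levels.** By (3), $1/q_0\ge1/q_m+m/4$. Therefore

$$\frac{a_u}{F_u(tx)}\ge\frac{h_m}{q_0}\ge\frac{h_m}{ch_m+th_D}+\frac{mh_m}{4}.$$

As $D\to\infty$ and then $m\to\infty$, the right side tends to $1/c+1$. Finally, let $c$ decrease to the positive root of $c+c^2=t$. At that root, $c/(1+c)=s(t)$ by (1). ∎

## B Proof for Singly Connected Graphs

Given finitely many positions $r_v\in[0,\infty)$ and masses $\mu_v\ge0$, define

$$\mathcal E(r,\mu)=\min_W\Big\{\int_0^\infty W'(z)^2\,dz+\sum_v\mu_v\big(1-W(r_v)\big)^2\Big\}. \tag{5}$$

The minimum is over locally absolutely continuous $W$ with $W(0)=0$ and $W'\in L^2$. We first record the standard duality between potentials and flows for this energy.

**Lemma 1.** *The minimizer in (5) exists, is nondecreasing, and takes values in $[0,1]$. If $\mu\ne0$, then*

$$\frac1{\mathcal E(r,\mu)}=\min_\lambda\Big\{\sum_{v:\mu_v>0}\frac{\lambda_v^2}{\mu_v}+\sum_{v,w}\lambda_v\lambda_w\min(r_v,r_w)\Big\}, \tag{6}$$

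*where $\lambda$ ranges over probability vectors supported on $\{v:\mu_v>0\}$.*

*Proof.* The objective in (5) is continuous, strictly convex and coercive as a function of $W'\in L^2$, so it has a unique minimizer $W$. Clipping $W$ to $[0,1]$ does not increase the objective, and hence $0\le W\le1$. The first-order condition is

$$W'(z)=\sum_{v:\,r_v>z}\nu_v,\qquad\text{where }\nu_v=\mu_v\big(1-W(r_v)\big)\ge0.$$

In particular, $W$ is nondecreasing.

Let $J(\lambda)$ denote the expression in braces in (6). Its second sum equals $\int_0^\infty\lambda(\{r>z\})^2dz$. By Cauchy–Schwarz,

$$1=\sum_v\lambda_v\big(1-W(r_v)\big)+\int_0^\infty W'(z)\,\lambda(\{r>z\})\,dz\le\sqrt{\mathcal E(r,\mu)\,J(\lambda)}.$$

Equality holds when $\lambda$ is proportional to $\nu$. This choice is available, because $\nu=0$ would give $W=0$ and then $\nu=\mu\ne0$. ∎

The next lemma describes the effect of one edge. For $p\in(0,1]$ and $z\in[0,\infty]$, let

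$$f_p(z)=-\ln\big(1-p+pe^{-z}\big).$$

**Lemma 2.** *Let $p<1$, and define $g(r)=1/f_p(1/r)$ on $[0,\infty)$, with $g(0)=1/f_p(\infty)$. Then $g$ is increasing and convex, and $g'\le1/p$. Consequently,*

$$\mathcal E(g\circ r,\;p\mu)\le f_p\big(\mathcal E(r,\mu)\big). \tag{7}$$

*Proof.* The function $g$ is continuous and increasing. For $r>0$, put $z=1/r$ and $\tilde z=f_p(z)\le z$. From $1-e^{-\tilde z}=p(1-e^{-z})$ we obtain $f_p'(z)=(e^{\tilde z}-1)/(e^z-1)$. Thus

$$g'(r)=\frac{z^2f_p'(z)}{\tilde z^{\,2}}=\frac{\kappa(\tilde z)}{\kappa(z)},\qquad\text{where }\kappa(z)=\frac{e^z-1}{z^2}.$$

Differentiating the logarithm with respect to $z$ gives

$$\frac{d}{dz}\ln\frac{\kappa(\tilde z)}{\kappa(z)}=\frac{\chi(\tilde z)-\chi(z)}{e^z-1},\qquad \chi(z)=e^z-\frac{2(e^z-1)}{z}=-1+\sum_{n\ge2}\frac{n-1}{(n+1)!}z^n.$$

Since $\chi$ is increasing, this derivative is nonpositive. Hence $g'$ is nondecreasing in $r$. As $r\to\infty$ we have $\tilde z/z\to p$, so $g'(r)\to1/p$.

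Inequality (7) is trivial if $\mu=0$. Otherwise, let $\lambda$ attain the minimum in (6) for $(g\circ r,p\mu)$. Put $\alpha=\sum_v\lambda_v^2/\mu_v$ and $\beta=\sum_{v,w}\lambda_v\lambda_w\min(r_v,r_w)$. Then

$$\frac1{\mathcal E(g\circ r,p\mu)}=\frac\alpha p+\sum_{v,w}\lambda_v\lambda_w\,g\big(\min(r_v,r_w)\big)\ge\frac\alpha p+g(\beta)\ge g(\alpha+\beta)\ge g\Big(\frac1{\mathcal E(r,\mu)}\Big).$$

The three inequalities use Jensen's inequality, the bound $g'\le1/p$, and (6), respectively. The last expression equals $1/f_p(\mathcal E(r,\mu))$. ∎

Now let $T$ be a tree whose edges point toward its root $u$, and let $y\ge0$ be an intensity on $T$. Write $P_v$ for the product of the edge probabilities on the path from $v$ to $u$. Define

$$H(U)=-\ln\Pr(U\cap B_u=\emptyset),\qquad Q=-\ln\big(1-F_u(y)\big),\qquad\mu_v=P_vy_v.$$

Call a placement $r:T\to[0,\infty)$ *admissible* if $H(\{v:r_v\ge z\})\le1/z$ for every $z>0$.

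**Lemma 3.** *There is an admissible placement $r$ with $\mathcal E(r,\mu)\le Q$.*

*Proof.* We use induction on the number of nodes. For a single node take $r_u=0$, so that $\mathcal E(r,\mu)=y_u=Q$.

Otherwise, let $T_1,\dots,T_d$ be the subtrees attached to $u$, by edges of probabilities $p_1,\dots,p_d$. Let $H_i,Q_i,\mu^i$ be the quantities above for $T_i$ with its own root. Then $\mu_u=y_u$, and $\mu=p_i\mu^i$ on $T_i$. By independence of the branches,

$$Q=y_u+\sum_if_{p_i}(Q_i),\qquad H(U)=\sum_if_{p_i}\big(H_i(U\cap T_i)\big)\quad\text{if }u\notin U. \tag{8}$$

By induction, $T_i$ has an admissible placement $r^i$ with $\mathcal E(r^i,\mu^i)\le Q_i$.

**1. Adding the edges to the root.** If $p_i=1$, put $\tilde r^i=r^i$. Otherwise put $\tilde r^i=g\circ r^i$, with $g$ as in Lemma 2 for $p=p_i$. We claim that

$$\mathcal E(\tilde r^i,p_i\mu^i)\le f_{p_i}(Q_i),\qquad H(\{v\in T_i:\tilde r^i_v\ge z\})\le1/z\quad(z>0). \tag{9}$$

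Both statements are immediate for $p_i=1$. For $p_i<1$, the first follows from (7).

For the second, suppose that the set is nonempty, and let $r^*$ be the smallest value of $r^i$ on it. The set has $H_i$-value at most $1/r^*$, where $1/0=\infty$. By (8), its $H$-value is at most $f_{p_i}(1/r^*)=1/g(r^*)\le1/z$.

**2. Aligning the branches.** Let $W_i$ be the minimizer for $(\tilde r^i,p_i\mu^i)$. Give each $v\in T_i$ the potential $\xi_v=W_i(\tilde r^i_v)$, and put $\xi_u=0$. Let $0=\ell_0<\ell_1<\dots<\ell_m$ be the distinct potentials.

Let $I_j$ be the set of indices $i$ for which $W_i$ attains the value $\ell_j$. These sets are nonempty and satisfy $I_j\subseteq I_{j-1}$. For $i\in I_j$, let $R_{ij}$ be the first point at which $W_i$ equals $\ell_j$. Define

$$R_0=0,\qquad\frac1{R_j}=\sum_{i\in I_j}\frac1{R_{ij}}\quad(j\ge1).$$

Fix $j\ge1$. For $i\in I_j$, put $\Delta_{ij}=R_{ij}-R_{i,j-1}>0$ and $\lambda_i=R_j/R_{ij}$. The numbers $\lambda_i$ sum to one. Applying Cauchy–Schwarz to each of the two sums below, where the first vanishes if $j=1$, gives

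$$R_j=\sum_{i\in I_j}\lambda_i^2R_{i,j-1}+\sum_{i\in I_j}\lambda_i^2\Delta_{ij}\ \ge\ R_{j-1}+\Big(\sum_{i\in I_j}\frac1{\Delta_{ij}}\Big)^{-1}. \tag{10}$$

In particular, the $R_j$ are strictly increasing. Set $r_v=R_j$ whenever $\xi_v=\ell_j$.

**3. Admissibility.** For $z>R_m$ the set $\{r\ge z\}$ is empty. For $z\in(R_{j-1},R_j]$ it equals $\{\xi\ge\ell_j\}$, which does not contain $u$. Its part in $T_i$ is empty if $i\notin I_j$, and is contained in $\{\tilde r^i\ge R_{ij}\}$ otherwise. By (8) and (9),

$$H(\{r\ge z\})\le\sum_{i\in I_j}\frac1{R_{ij}}=\frac1{R_j}\le\frac1z.$$

**4. Energy.** Let $W$ interpolate the points $(R_j,\ell_j)$ linearly and be constant after $R_m$. Then $W(r_v)=\xi_v$ for every $v$. By (10), and then Cauchy–Schwarz on each interval $[R_{i,j-1},R_{ij}]$,

$$\int_0^\infty W'^2=\sum_{j=1}^m\frac{(\ell_j-\ell_{j-1})^2}{R_j-R_{j-1}}\le\sum_{j=1}^m\sum_{i\in I_j}\frac{(\ell_j-\ell_{j-1})^2}{\Delta_{ij}}\le\sum_i\int_0^\infty W_i'^2.$$

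Using $W$ in (5), and then (9) and (8), we conclude that

$$\mathcal E(r,\mu)\le y_u+\sum_i\mathcal E(\tilde r^i,p_i\mu^i)\le Q.\qquad∎$$

**Lemma 4.** *Suppose that $\vartheta\ge0$ has total mass $a$ and satisfies $\vartheta(\{r\ge z\})\le1/z$ for all $z>0$. Then $\mathcal E(r,t\vartheta)\ge s(t)\,a$.*

*Proof.* Assume $a>0$. Let $W$ be the minimizer, and put $\psi=1-W$ and $z_0=1/a$.

The measure $dz/z^2$ on $[z_0,\infty)$ has total mass $a$. Its mass on $[z,\infty)$ is $\min(a,1/z)\ge\vartheta(\{r\ge z\})$. Since $\psi^2$ is nonincreasing by Lemma 1,

$$\sum_v\vartheta_v\,\psi(r_v)^2\ge\int_{z_0}^\infty\frac{\psi(z)^2}{z^2}\,dz.$$

Let $c>0$ satisfy $c+c^2=t$. Almost everywhere,

$$\psi'^2+\frac{t\psi^2}{z^2}=\Big(\psi'+\frac{c\psi}{z}\Big)^2-\Big(\frac{c\psi^2}{z}\Big)'.$$

Since $\psi$ is bounded, the integral of the left side over $[z_0,\infty)$ is at least $ca\,\psi(z_0)^2$. Also, $\int_0^{z_0}\psi'^2\ge a(1-\psi(z_0))^2$ by Cauchy–Schwarz. Therefore

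$$\mathcal E(r,t\vartheta)\ge a\Big[\big(1-\psi(z_0)\big)^2+c\,\psi(z_0)^2\Big]\ge\frac{ac}{1+c}=s(t)\,a.\qquad∎$$

*Proof of Theorem 2.* Let $T$ be the set of nodes that have a directed path to $u$. Each has a unique simple path to $u$. Since suffixes of simple paths are simple, these paths form a tree directed toward $u$. A node belongs to $B_u$ exactly when its path in this tree is live.

**1. Removing the policy.** For $v\in T$, let $\theta_v$ be the probability that $u$ becomes active in the step at which $v$ is seeded. These events are disjoint, and the event for $v$ implies $v\in B_u$. Hence

$$\theta(T)=a_u,\qquad\theta(U)\le\Pr(U\cap B_u\ne\emptyset)\quad\text{for all }U\subseteq T. \tag{11}$$

Condition on a history after which $u$ is inactive and the policy seeds $v$. If a node on the path of $v$ is already active, then that path is not entirely live, since otherwise $u$ would be active. If no node on it is active, then none of its edges has been observed, and it is live with conditional probability $P_v$. It follows that $\theta_v\le P_vx_v$.

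Put $y_v=t\theta_v/P_v\le tx_v$. By monotonicity, it suffices to prove $F_u(y)\ge s(t)a_u$.

**2. Applying the comparison.** Add a new root $u'$ to the tree, with $y_{u'}=\theta_{u'}=0$, and an edge from $u$ to $u'$ of probability $\eta\in(0,1)$. In the enlarged tree,

$$\mu=t\eta\theta,\qquad Q=-\ln\big(1-\eta F_u(y)\big).$$

For $U\subseteq T$, (11) gives $H(U)\ge\eta\Pr(U\cap B_u\ne\emptyset)\ge\eta\theta(U)$. Sets containing $u'$ have $H(U)=\infty$.

The placement from Lemma 3 therefore satisfies the hypothesis of Lemma 4 with $\vartheta=\eta\theta$. The two lemmas give

$$-\ln\big(1-\eta F_u(y)\big)\ge\mathcal E(r,t\eta\theta)\ge s(t)\,\eta\,a_u.$$

Dividing by $\eta$ and letting $\eta\to0$ completes the proof. ∎

## C Proof of Theorem 3

*Proof.* Let $\gamma^*$ denote the infimum on the right side of (2).

**1. Rounding.** Take an optimal policy with budget $k$, and let $K=\lceil tk\rceil$. Its seeding probabilities satisfy $t\,x(V)\le K$, and

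$$\sum_uF_u(tx)\ge\gamma^*\sum_ua_u=\gamma^*\,\mathrm{OPT}_A(k).$$

The vector $z$ in Algorithm 2 satisfies $z(V)\le y(V)\le K$ and $\bar\sigma(z)=\sum_uF_u(y)$. Its output therefore has $\sigma(S)\ge\gamma^*\mathrm{OPT}_A(k)-\epsilon$. Since $\epsilon$ is arbitrary, $\gamma_{\mathcal G}(t)\ge\gamma^*$.

It remains to prove the reverse inequality. Fix $G_0\in\mathcal G$ with $n$ nodes, a target $u$, and a policy $\pi$ with seeding probabilities $x$ and $a=a_u>0$. Write $F=F_u$, and fix $\epsilon\in(0,a)$.

**2. Node weights.** Define

$$w_v=\partial_vF(tx)+\epsilon,\qquad C=\sum_vw_vx_v,\qquad\delta=\frac{\epsilon C}{n}.$$

Then $w_v>0$ and $0<C\le2n$. By concavity, every $y\ge0$ satisfies

$$F(y)\le F(tx)+\nabla F(tx)\cdot(y-tx)\le F(tx)+w\cdot y-tC+t\epsilon n. \tag{12}$$

**3. A slowed policy.** In a *slowed run* of $\pi$, each request to seed a node $v$ is served by repeating independent trials until one succeeds. Each trial succeeds with probability $1-e^{-\delta/w_v}$. Since $1/(1-e^{-z})\le1+1/z$, the expected number of trials in a run is at most

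$$\sum_vx_v\Big(1+\frac{w_v}{\delta}\Big)\le n+\frac C\delta=(1+\epsilon)\frac C\delta.$$

For an integer $L$, put $k=\lceil(1+2\epsilon)LC/\delta\rceil$ and $K=\lceil tk\rceil$. By the law of large numbers, we can choose $L$ so large that $L$ independent slowed runs use at most $k$ trials in total with probability at least $1-\epsilon$. Taking $L$ large enough also ensures

$$K\delta\le t(1+3\epsilon)LC. \tag{13}$$

**4. The graph.** Take $M\ge K/\epsilon$ disjoint *blocks*, each consisting of $L$ disjoint copies of $G_0$.

For every index $i\in\{1,\dots,k\}$ and every tuple $(v_1,\dots,v_M)$ with $v_b$ in block $b$, add a *controller* node. It has an edge to each $v_b$, of probability $1-e^{-\delta/w_{v_b}}$.

Let $N_0$ be the number of nodes created so far. Attach $\Lambda\ge N_0/\epsilon$ new sinks to each copy of $u$, by edges of probability one, and count them as part of its block.

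Controllers have no incoming edges and have exactly one out-neighbor in each block. No edge joins different copies. The construction thus preserves both acyclicity and single connectivity, and the new graph belongs to $\mathcal G$.

**5. The adaptive value.** Each block performs slowed runs of $\pi$ on its $L$ copies, one after another. In round $i$, each block names the node that it is currently trying to seed, and a block that has finished names an arbitrary node. The policy seeds the controller with index $i$ and this tuple of nodes.

The edges of that controller are unobserved and independent, so they implement the trials. Full-adoption feedback reveals their outcomes and the resulting cascades.

The $L$ complete runs of a block activate $La$ targets in expectation. They fail to finish within $k$ rounds with probability at most $\epsilon$, in which case at most $L$ targets are lost. Hence

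$$\mathrm{OPT}_A(k)\ge\Lambda ML\,(a-\epsilon). \tag{14}$$

**6. The non-adaptive value.** Let $|S|\le K$. At most $K$ blocks contain a node of $S$. Consider any other block.

For a node $v$ in its $l$-th copy, let $y^l_v$ be $\delta/w_v$ times the number of controllers in $S$ that point to $v$. The controllers directly activate these nodes independently, with probabilities $1-e^{-y^l_v}$. Each controller has one edge into the block, so $\sum_lw\cdot y^l\le K\delta$.

By (12), (13) and $C\le2n$, the expected number of active targets in the block is

$$\sum_{l=1}^LF(y^l)\le LF(tx)+K\delta-tLC+tL\epsilon n\le L\big(F(tx)+7tn\epsilon\big).$$

We count all nodes other than the new sinks, and all sinks in blocks that meet $S$, as active. This gives

$$\sigma(S)\le N_0+\Lambda KL+\Lambda ML\big(F(tx)+7tn\epsilon\big)\le\Lambda ML\big(F(tx)+(2+7tn)\epsilon\big). \tag{15}$$

**7. Conclusion.** By (14) and (15),

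$$\gamma_{\mathcal G}(t)\le\frac{F(tx)+(2+7tn)\epsilon}{a-\epsilon}.$$

Letting $\epsilon\to0$ and taking the infimum over $G_0$, its edge probabilities, $u$ and $\pi$ gives $\gamma_{\mathcal G}(t)\le\gamma^*$. ∎
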